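# Optimal Schedules and Oracle Complexity of Homotopy-SGD for Affine Homotopy Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Homotopy-SGD follows a minimizer from a source loss to a non-convex target loss, using a Polyak–Łojasiewicz (PL) inequality that holds only within height $B$ of the minimum. We determine how far its guarantees can be improved when the two losses are interpolated linearly, as in label interpolation. Let $\kappa$ be the local condition number, and let $RB$ bound the least total excess loss that one point can have on the two problems. The best predetermined schedule needs $\Theta(\kappa R\ln(1+\sqrt{\kappa/R}))$ gradient steps, and it changes from a sigmoid to a cosine as $R$ grows. For $R\ge\ln\kappa$, a schedule driven by the gradient norm needs only $O(\kappa\sqrt{R\ln\kappa})$ gradients. We prove that this rate, including its logarithm, is optimal among all randomized algorithms. No Lipschitz assumption in the homotopy parameter is needed.

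## 1 Introduction

This paper studies the cost of minimizing a smooth, possibly non-convex target $f_1:\mathbb R^d\to\mathbb R$, given an approximate minimizer $w_{\rm in}$ of a source $f_0$. The two problems are joined by the affine homotopy map

$$
f(w,\lambda)=(1-\lambda)f_0(w)+\lambda f_1(w),\qquad \lambda\in[0,1]. \tag{1}
$$

Gargiani et al. (2020b) analyze Homotopy-SGD (H-SGD), which alternates increments of $\lambda$ with warm-started SGD. They assume a PL inequality within height $B$ of the tracked minimum, and that $f$ is $\delta$-Lipschitz in $\lambda$, uniformly in $w$. With exact gradients and $\delta\ge B$, their Theorem 3.10 reaches the target in $O(\kappa\delta/B)$ steps. Their Theorem 3.11 gives a linear rate for exponentially decreasing increments. However, it also caps each increment by $B/\delta$, so at least $\delta/B$ increments are needed to reach $\lambda=1$.

Both of their regression experiments use a map of the form (1). For such maps we find the best schedule and the best algorithm of any kind, up to constant factors. The relevant quantity is

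$$
\Delta=\inf(f_0+f_1)-\inf f_0-\inf f_1 .
$$

It is at most $2\delta$, and it is finite even when $\delta=\infty$. With $\Delta\le RB$, our contributions are as follows.

1. In Section 3.3, we show that the best predetermined schedule costs $\Theta(\kappa R\ln(1+\sqrt{\kappa/R}))$ steps. Every substantially shorter schedule is permanently trapped on some two-dimensional example.
2. In Section 3.4, we show that the optimal oracle complexity is $\Theta(\kappa\sqrt{R\ln\kappa})$ for $R\ge\ln\kappa$. Thus, for $R\ge\kappa$, fixing the schedule in advance costs a factor $\Theta(\sqrt{\kappa/\ln\kappa})$.
3. Under the Lipschitz assumption, we improve $O(\kappa\delta/B)$ to $O(\kappa\sqrt{\delta/B})$ and prove a matching lower bound. In particular, no method has a dimension-free cost that is logarithmic in $\delta/B$.

## 2 Homotopy-SGD with Feedback

In H-SGD, the values of $\lambda$ and the number of steps spent on each are fixed before the run. Algorithm 1 instead uses a fine grid and stays at a grid point only while the gradient is large. Here $L$ is the smoothness constant, $\mu$ is the local PL constant, and $\kappa=L/\mu$.

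> **Algorithm 1: H-SGD with feedback**
>
> **Input:** $w_{\rm in},L,\mu,B,R$.
>
> **Initialization:** $w=w_{\rm in}$, $\ \theta=\sqrt{\mu B}/8$, $\ n=\lceil13\sqrt{\kappa R}\rceil$.
>
> **For** $i=0,\dots,n$, with $\lambda_i=\sin^2\frac{\pi i}{2n}$:
>
> 1. Obtain an estimate $g$ of $\nabla f(w,\lambda_i)$.
> 2. If $\|g\|>3\theta$, set $w\leftarrow w-g/L$ and return to line 1.
> 3. Set $w_i=w$.
>
> **Output:** $w_n$.

### 2.1 Related Work

**Homotopy Methods.** The closest work is Gargiani et al. (2020b), which weakens the local strong convexity used by Gargiani et al. (2020a). Hazan et al. (2016) and Iwakiri et al. (2022) give convergence guarantees for homotopies built by smoothing.

**Solution Paths.** Mairal and Yu (2012) and Giesen et al. (2012) approximate regularization paths to accuracy $\varepsilon$ with $O(\varepsilon^{-1/2})$ points. The latter treat general problems that are concave in the parameter and show that this size is necessary. Ndiaye et al. (2019) and Ndiaye and Takeuchi (2021) construct grids for convex problems from duality gaps. In sampling, Štefankovič et al. (2009) use convexity of the log-partition function to separate adaptive from non-adaptive cooling schedules.

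The idea that concavity yields a square root comes from these works. A short list of near-minimizers does not by itself bound our cost, since no duality gap is available to say when a warm start is safe. Nor does a long list constrain an algorithm that only wants the endpoint.

**Lower Bounds.** Yue et al. (2023) prove that gradient descent is optimal among deterministic methods under a global PL inequality. Masiha et al. (2026) treat stochastic oracles and other PL exponents. In both works the inequality holds on the whole initial sublevel set, whereas we bound the cost of reaching the region where it holds. Our second hard instance adapts the gated chain of Carmon et al. (2020). The new element is a coordinate with a logarithmic potential that activates the chain as $\lambda$ grows.

## 3 Theoretical Analysis

Write

$$
f^*(\lambda)=\inf_w f(w,\lambda),\qquad \phi(w,\lambda)=f(w,\lambda)-f^*(\lambda),\qquad D=f_1-f_0 .
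$$

Gradients are taken in $w$. The goal is to find $w$ with $\phi(w,1)\le B$, after which $O(\kappa\ln(B/\varepsilon))$ exact gradient steps give accuracy $\varepsilon$. The constants $c,c_0>0$ and all constants in asymptotic notation are absolute.

### 3.1 Assumptions

**Assumption 3.1 ($L$-smoothness).** The functions $f_0,f_1$ are bounded below and have $L$-Lipschitz gradients.

Adding constants to $f_0,f_1$ changes neither gaps nor gradients. For the upper bounds we therefore take $\inf f_0=\inf f_1=0$.

**Assumption 3.2 (local PL condition).** There are $0<\mu\le L$ and $B>0$ such that, for all $w$ and $\lambda$,

$$
\phi(w,\lambda)\le B\quad\Longrightarrow\quad\|\nabla f(w,\lambda)\|^2\ge2\mu\,\phi(w,\lambda).
$$

**Assumption 3.3 (start and discrepancy).** We have $\phi(w_{\rm in},0)\le B$ and $\Delta\le RB$, where $R\ge1$.

The quantity $\Delta$ is an excess-loss analogue of the joint risk of Ben-David et al. (2010). We say that an instance has an *exact start* if $w_{\rm in}$ minimizes $f_0$ and $\phi(w_{\rm in},1)\le RB$. This implies Assumption 3.3.

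**Assumption 3.4 (gradient errors).** Every gradient estimate satisfies $\|g-\nabla f(w,\lambda)\|\le\theta=\sqrt{\mu B}/8$.

An *instance* is a triple $(f_0,f_1,w_{\rm in})$ satisfying Assumptions 3.1–3.3. The upper bounds use Assumption 3.4, and the lower bounds hold with exact gradients. Appendix A treats bounded-variance noise and compares our assumptions with those of Gargiani et al. (2020b).

### 3.2 Fundamental Theoretical Preliminaries

The following estimates replace the Lipschitz assumption in $\lambda$.

**Proposition 3.5.** *The function $f^*$ is concave and continuous on $[0,1]$. Suppose that $0<\lambda<1$ and $\phi(w,\lambda)\le B$. Then*

$$
-\frac{2RB}{1-\lambda}\le D(w)\le\frac{2RB}{\lambda},\qquad
\|\nabla D(w)\|\le2\sqrt{\frac{LRB}{\lambda(1-\lambda)}}. \tag{2}
$$

*Moreover, a curve of length at most $\sqrt{2B/\mu}$ inside $\{\phi(\cdot,\lambda)\le B\}$ joins $w$ to a global minimizer of $f(\cdot,\lambda)$.*

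*Proof.* See Appendix B.

### 3.3 Optimality Tracking with Predetermined Schedules

Define

$$
\omega(\lambda)=\min\left\{\frac{R}{\lambda(1-\lambda)},\sqrt{\frac{\kappa R}{\lambda(1-\lambda)}}\right\},
\qquad
T_{\rm fix}=\kappa R\ln\left(1+\sqrt{\kappa/R}\right).
$$

**Theorem 3.6.** *Let $n=\lceil12\int_0^1\omega\rceil$, and let $0=\lambda_0<\dots<\lambda_n=1$ split $\int_0^1\omega$ into equal parts. Take $\lceil\kappa\rceil$ warm-started gradient steps of size $1/L$ at each $\lambda_i$, and call the result $w_i$. Then $\phi(w_i,\lambda_i)\le B/2$ for every $i$, and the total number of steps is $O(T_{\rm fix})$.*

*Proof.* See Appendix C.

For $R\ge\kappa/4$, this is the cosine schedule $\lambda_i=\sin^2\frac{\pi i}{2n}$. For smaller $R$, it is a logistic curve on the range $\lambda(1-\lambda)\ge R/\kappa$. On the upper part of that range its increments decay exponentially, as Gargiani et al. (2020b) propose.

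**Theorem 3.7.** *Let $\kappa,R\ge c_0$ and $T\le cT_{\rm fix}$. Fix any $0\le\lambda^1\le\dots\le\lambda^T\le1$ and any step sizes $\alpha_t\in[0,2/L]$. There is a two-dimensional instance with an exact start on which*

$$
w^0=w_{\rm in},\qquad w^t=w^{t-1}-\alpha_t\nabla f(w^{t-1},\lambda^t)
$$

*satisfies $\phi(w^T,1)\ge2B$. This remains true after any number of further such steps at $\lambda=1$.*

*Proof.* See Appendix D.

### 3.4 Optimal Convergence Rate

Every step of Algorithm 1 lowers the current objective by $\Omega(B/\kappa)$, so it suffices to bound the total descent. The next lemma does so independently of the number of grid points.

**Lemma 3.8.** *Let $0=\lambda_0<\dots<\lambda_n=\lambda_{n+1}=1$ and $w_{-1}=w_{\rm in}$. For $0\le i\le n$, suppose that $\phi(w_i,\cdot)\le B$ on $[\lambda_i,\lambda_{i+1}]$ and that $f_0(w_i),f_1(w_i)\le M$. Then, for all $0<h\le1/2$ and $\epsilon>0$,*

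$$
W:=\sum_{i=0}^n\big[f(w_{i-1},\lambda_i)-f(w_i,\lambda_i)\big]
\le2B+6hRB+4h\epsilon M+\frac{2B}{h}\ln\left(1+\frac1{2\epsilon}\right).
$$

*Proof.* See Appendix E.

We have no prior bound on $M$. However, $W$ controls the distance traveled, and that distance controls $M$. Combining the two estimates produces the factor $\ln\kappa$ below.

**Theorem 3.9.** *Algorithm 1 satisfies $\phi(w_i,\lambda_i)\le B/8$ for every $i$. Its number of gradient queries is*

- *(a) $O\big(\kappa\sqrt{R\ln(2\kappa)}+\kappa\ln(2\kappa)\big)$ on every instance;*
- *(b) $O\big(\kappa\sqrt{R\min\{R,\ln(2\kappa)\}}\big)$ on instances with an exact start;*
- *(c) $O(\kappa\sqrt R)$ if $\delta:=\sup|f_1-f_0|\le RB/2$.*

*Proof.* See Appendix F.

For the lower bound, a query at $w$ may return any information determined by the germs of $f_0$ and $f_1$ at $w$. This includes exact values and gradients for all $\lambda$ at once.

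**Theorem 3.10.** *Let $\kappa,R\ge c_0$. For every randomized algorithm making at most*

$$
c\,\kappa\sqrt{R\min\{R,\ln\kappa\}}
$$

*queries, there is an instance with an exact start on which its output satisfies $\phi(w,1)>B$ with probability at least $9/10$. The source is convex and known to the algorithm, and the dimension is polynomial in $\kappa$ and $R$. With a budget of $c\kappa\sqrt R$ queries, the instance can also be chosen to satisfy $\sup|f_1-f_0|\le RB/2$.*

*Proof.* See Appendix G.

Thus, for $\kappa,R\ge c_0$, parts (b) and (c) of Theorem 3.9 are optimal, and part (a) is optimal whenever $R\ge\ln\kappa$.

## 4 Application to Label Interpolation

The regression experiments of Gargiani et al. (2020b) fit a model $\hat y(w)$ to the labels $y_\lambda=(1-\lambda)y_0+\lambda y_1$. With $f_j(w)=\|\hat y(w)-y_j\|^2$,

$$
\|\hat y(w)-y_\lambda\|^2=f(w,\lambda)-\lambda(1-\lambda)\|y_1-y_0\|^2 .
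$$

The last term affects neither gaps nor gradients, so this map is of the form (1) for our purposes.

The lower bounds also hold within label interpolation. Both hard families have bounded $D$. Normalize $f_0\ge0$, take $Y>\sup|D|$, and define a model on two samples by

$$
\hat y^{(1)}=-\frac{D}{2Y},\qquad \hat y^{(2)}=\sqrt{1+f_0-(\hat y^{(1)})^2}.
$$

Its squared loss for the labels $(\lambda Y,0)$ is $f(w,\lambda)+1+\lambda^2Y^2$. Faster guarantees therefore require further structure in the model.

## 5 Conclusions and Future Work

On affine homotopy maps, H-SGD becomes optimal among all algorithms once its inner loop is stopped by a gradient test. Without feedback, the schedule of Theorem 3.6 is optimal among monotone schedules with step sizes at most $2/L$.

Three cases remain open. We track global minimizers and do not cover branches that are only locally optimal. Without an exact start and for $R<\ln\kappa$, our bounds leave a gap between $\kappa R$ and $\kappa\ln\kappa$. With bounded-variance noise, our upper bounds carry the additional factor in Remark A.1, which we do not claim is necessary.

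# Appendix

## A Additional Remarks

**Remark A.1 (stochastic gradients).** Given $O((1+\sigma^2/\theta^2)\ln(2/\beta))$ independent unbiased samples of variance at most $\sigma^2$, the geometric median of batch means has error at most $\theta$ with probability at least $1-\beta$ (Minsker, 2015). By a union bound, a guarantee of $Q$ queries under Assumption 3.4 holds with probability at least $1-\beta$ using

$$
O\left(Q\left(1+\frac{\sigma^2}{\mu B}\right)\ln\frac{2Q}{\beta}\right)
$$

samples. Gargiani et al. (2020b) assume $\sigma^2<2\mu B$, in which case the overhead is logarithmic.

**Remark A.2 (comparison of assumptions).** Gargiani et al. (2020b) impose the PL inequality in expectation along the iterates of H-SGD. Comparing algorithms requires a condition on the functions themselves, so we use the pointwise version. With exact gradients and a deterministic start, it implies theirs. Our hard instances also have bounded $D$ and a continuous curve of global minimizers, so they satisfy the regularity assumptions of that paper.

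**Remark A.3 (conventions for the lower bounds).** Rescaling $w$ and the function values changes $L$ and $B$ arbitrarily while preserving $\kappa$, $R$ and the products $\alpha_tL$. We may therefore choose convenient units. Both constructions use the step function $a$ defined by $a(x)=0$ for $x\le0$, $a(x)=3x^2-2x^3$ on $[0,1]$, and $a(x)=1$ for $x\ge1$. It satisfies $|a'|\le2$ and $|a''|\le6$. Second derivatives are understood almost everywhere.

## B Proof of Proposition 3.5

As a finite infimum of affine functions, $f^*$ is concave and upper semicontinuous. It is therefore continuous on $[0,1]$.

Since $f_0,f_1\ge0$, we have $f^*\le\inf(f_0+f_1)=\Delta$. Thus $f(w,\lambda)\le2RB$, which gives the bounds on $D(w)$. A nonnegative $L$-smooth function satisfies $\|\nabla f_j\|^2\le2Lf_j$. By Cauchy–Schwarz,

$$
\|\nabla D\|\le\sqrt{2L}\big(\sqrt{f_0}+\sqrt{f_1}\big)\le\sqrt{\frac{2Lf(w,\lambda)}{\lambda(1-\lambda)}},
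$$

which proves (2).

The last claim is the standard gradient-flow argument (see Karimi et al., 2016). Along $\dot w=-\nabla f(w,\lambda)$, the gap decreases exponentially to zero. While it is positive,

$$
-\frac{d}{dt}\sqrt\phi=\frac{\|\nabla f\|^2}{2\sqrt\phi}\ge\sqrt{\mu/2}\,\|\dot w\|.
$$

The trajectory therefore has length at most $\sqrt{2B/\mu}$ and converges to a global minimizer. ∎

## C Proof of Theorem 3.6

Smoothness gives

$$
f(w-g/L,\lambda)\le f(w,\lambda)-\frac{\|\nabla f(w,\lambda)\|^2-\|g-\nabla f(w,\lambda)\|^2}{2L}. \tag{3}
$$

A step therefore turns a gap $\phi\le B$ into a gap of at most $(1-1/\kappa)\phi+B/(128\kappa)\le B$. After $\lceil\kappa\rceil$ steps, the gap is at most $B/e+B/128<B/2$.

Now fix $w$. Suppose that $\phi(w,\lambda)\le B$ and that $f^*$ is differentiable at $\lambda\in(0,1)$. Let $w^*$ be the endpoint of the curve in Proposition 3.5. The affine function $f(w^*,\cdot)$ touches $f^*$ from above at $\lambda$, so

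$$
\partial_\lambda\phi(w,\lambda)=D(w)-D(w^*).
$$

Apply the first bound in (2) at the two endpoints, and integrate the second along the curve. This gives

$$
\partial_\lambda\phi(w,\lambda)\le B\min\left\{\frac{2R}{\lambda(1-\lambda)},\sqrt{\frac{8\kappa R}{\lambda(1-\lambda)}}\right\}\le3B\omega(\lambda).
$$

The function $\phi(w_i,\cdot)$ is convex and continuous, hence absolutely continuous. Until it first reaches $B$, it can rise by at most $B/4$ on $[\lambda_i,\lambda_{i+1}]$. Starting from at most $B/2$, it therefore never reaches $B$. Induction proves the tracking claim.

Finally, by symmetry about $1/2$,

$$
\int_0^1\omega\le8\int_0^1\frac{d\lambda}{\lambda/R+\sqrt{\lambda/(\kappa R)}}=16R\ln\left(1+\sqrt{\kappa/R}\right).
$$

The right side is at least $16\ln2$, so $(n+1)\lceil\kappa\rceil=O(T_{\rm fix})$. ∎

## D Proof of Theorem 3.7

The example is a valley with one bend. An iterate that is pushed through the bend too quickly leaves the valley and never returns.

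**Construction.** Use units $B=1/2$, $\mu=1/50$ and $L=2K$, where $K=\kappa/100$. Choose

$$
\frac1K\le\tau\le1,\qquad \bar\lambda=1-\tau,\qquad
\frac{11}{\tau}\le G\le\frac18\min\left\{\frac R\tau,\sqrt{\frac{KR}{\tau}}\right\}. \tag{4}
$$

Put $r=G/(K-1)$ and $\chi(x)=\min\{G,(K-1)x_+\}$. Define $q_0,q_1$, up to constants, by

$$
q_0'(s)=s-\tau G+\chi(s+r),\qquad q_1'(s)=s-\tau G+\chi(s-1).
$$

The function $q_\lambda=(1-\lambda)q_0+\lambda q_1$ satisfies $1\le q_\lambda''\le K$ and

$$
q_\lambda'(s)=s-(\lambda-\bar\lambda)G\qquad(0\le s\le1). \tag{5}
$$

Let $V(x)$ equal $x^2/2$ for $|x|\le1$, $\ 1-(2-|x|)^2/2$ for $1\le|x|\le2$, and $1$ for $|x|\ge2$. Thus $|V'|\le1$. Set

$$
f((s,y),\lambda)=q_\lambda(s)+V(y-3a(s)),\qquad w_{\rm in}=(-\bar\lambda G/K,\,0).
$$

**The assumptions hold.** The second term of $f$ has a Hessian bounded by an absolute constant, so $f$ is $2K$-smooth for large $\kappa$. Also $f^*(\lambda)=\min q_\lambda$. The difference $D$ is bounded because $q_1'=q_0'$ outside $[-r,1+r]$.

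Suppose $\phi\le1/2$ and put $\Gamma=\|\nabla f\|$. Then $V=(V')^2/2$, $|V'|\le\Gamma$ and $|q_\lambda'|\le7\Gamma$. Hence $\phi\le\frac12(49+1)\Gamma^2$, which is Assumption 3.2.

The point $w_{\rm in}$ minimizes $f_0$. For $s\ge-\bar\lambda G/K$ we have $-q_1'(s)\le\tau G+G/K\le2\tau G$, and $q_1'\ge0$ beyond $1+r$. Therefore

$$
\phi(w_{\rm in},1)\le2\tau G(1+2r)\le2\tau G+8\tau G^2/K\le R/2,
$$

and the start is exact.

**A short visit to the bend fails.** Suppose that at most $K/2$ steps use a parameter in the window $I=(\bar\lambda,\bar\lambda+11/G)$. We show that $|y|\le1$ throughout the run. Since $\alpha_t\le1/K$, the map $s\mapsto s-\alpha_tq_\lambda'(s)$ is nondecreasing. It is the update of $s$ whenever $s\notin(0,1)$.

Before the window, (5) shows that this map preserves $(-\infty,0]$, so $s\le0$ and $y=0$. The step sizes inside the window sum to at most $1/2$, so $|y|\le1/2$ up to its end.

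After the window, (5) gives

$$
\partial_sf\le1-11+6=-4\qquad\text{for all }s\le1. \tag{6}
$$

The update also preserves $\{s\ge1\}$, by monotonicity. Hence the steps that start with $0<s<1$ have total size at most $1/4+1/K\le1/2$, and together they change $y$ by at most $1/2$. As long as $|y|\le1$, a step from $s\le0$ does not increase $|y|$, and a step from $s\ge1$ leaves $y$ unchanged. This proves $|y|\le1$ at all times.

If $|y|\le1$ and $s\ge1$, then $V=1$, so $\phi((s,y),1)\ge1=2B$. By (6) at $\lambda=1$, the same bound holds for $s<1$.

**Counting windows.** Let $R'=\min\{R,\sqrt{KR}\}$. Consider each $x\in\{1,\frac12,\frac14,\dots\}$ with $x\ge\min\{1,R/K\}$, and put $G=R'/(8x)$. The interval $[1-x,1-x/2]$ contains $\lfloor R'/176\rfloor$ disjoint windows of width $11/G$, and each satisfies (4). The total number $Q$ of these windows obeys

$$
Q=\Omega\big(R'(1+\ln\max\{1,K/R\})\big)=\Omega\Big(R\ln\big(1+\sqrt{\kappa/R}\big)\Big).
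$$

If $T\le KQ/2$, one window receives at most $K/2$ steps. Further steps at $\lambda=1$ lie in no window. ∎

## E Proof of Lemma 3.8

Let $w(\lambda)=w_i$ on $[\lambda_i,\lambda_{i+1})$. Telescoping gives

$$
W=f_0(w_{\rm in})-f_1(w_n)+\int_0^1D(w(\lambda))\,d\lambda\le B+\int_0^1D(w(\lambda))\,d\lambda. \tag{7}
$$

Extend (1) to all real $\lambda$ and define the concave, piecewise affine function $F(\lambda)=\min_{0\le i\le n}f(w_i,\lambda)$. On $[0,1]$,

$$
f^*(\lambda)\le F(\lambda)\le f(w(\lambda),\lambda)\le f^*(\lambda)+B.
$$

In particular, $F(1)-F(0)\le B$ and $2F(1/2)\le\Delta+2B\le3RB$. Since $0\le f_j(w_i)\le M$, we also have $F(-\epsilon),F(1+\epsilon)\ge-\epsilon M$.

Put $\rho(x)=\epsilon+\min\{x,1-x\}$. For $\lambda\in[0,1)$, let $\lambda'=\lambda-h\rho(\lambda)>-\epsilon$. Then

$$
F(\lambda')\le f(w(\lambda),\lambda')\le F(\lambda)+B-h\rho(\lambda)D(w(\lambda)).
$$

Writing $F'$ for the right derivative, concavity yields

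$$
D(w(\lambda))\le F'(\lambda')+\frac{B}{h\rho(\lambda)}. \tag{8}
$$

Let $\nu=-F''$, a nonnegative measure, so that $F'(\lambda')-F'(\lambda)=\nu((\lambda',\lambda])$. If $x\in(\lambda',\lambda]$, then $\lambda-x\le h\rho(x)+h(\lambda-x)$, because $\rho$ is $1$-Lipschitz. Thus $0\le\lambda-x\le2h\rho(x)$. Fubini's theorem and integration by parts give

$$
\begin{aligned}
\int_0^1\big[F'(\lambda')-F'(\lambda)\big]d\lambda
&\le2h\int_{-\epsilon}^{1+\epsilon}\rho\,d\nu\\
&=2h\big[2F(1/2)-F(-\epsilon)-F(1+\epsilon)\big]\\
&\le6hRB+4h\epsilon M.
\end{aligned}
$$

Finally, $\int_0^1F'\le B$ and $\int_0^1d\lambda/\rho=2\ln(1+1/(2\epsilon))$. Integrate (8) and substitute into (7). ∎

## F Proof of Theorem 3.9

**Descent.** When a step is taken, the gradient error is at most $\|g\|/3$ and $\|\nabla f\|\ge2\|g\|/3$. By (3), the objective falls by at least

$$
\frac{\|g\|^2}{6L}\ge\max\left\{\frac{3B}{128\kappa},\ \frac\theta2\cdot\frac{\|g\|}{L}\right\}. \tag{9}
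$$

Each inner loop therefore terminates, and it does so with $\|\nabla f(w_i,\lambda_i)\|\le4\theta$.

**Tracking.** Suppose that the $i$-th loop starts with gap at most $B$. The gap does not increase during the loop, so the PL condition gives $\phi(w_i,\lambda_i)\le(4\theta)^2/(2\mu)=B/8$.

Write $\lambda=\sin^2\vartheta$. While $\phi(w_i,\lambda)\le B$, (2) gives

$$
\|\partial_\vartheta\nabla f(w_i,\lambda)\|=2\sqrt{\lambda(1-\lambda)}\,\|\nabla D(w_i)\|\le4\sqrt{LRB}.
$$

Suppose that the gap first reaches $B$ at some $\lambda\in[\lambda_i,\lambda_{i+1}]$. The gradient norm there is at most $4\theta+2\pi\sqrt{LRB}/n\le\sqrt{\mu B}$. The PL condition then bounds the gap by $B/2$, a contradiction. By induction, the tracking claim and the gap hypothesis of Lemma 3.8 hold.

**Part (a).** Let $N=W/B$. By (9), the algorithm makes at most $n+1+43\kappa N$ queries and travels a total distance of at most $2W/\theta=16N\sqrt{B/\mu}$.

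Set $\epsilon=(2\cdot10^4\kappa)^{-2}$ and $\ell=\ln(1+1/(2\epsilon))=O(\ln(2\kappa))$. If $N\le16\ell$, we are done, so assume $N>16\ell$.

The functions $\sqrt{f_j}$ are $\sqrt{L/2}$-Lipschitz, and $f_0(w_0),f_1(w_n)\le B$. Hence Lemma 3.8 applies with $M=169\kappa N^2B$. Taking $h=8\ell/N$ gives

$$
N\le2+\frac{48\ell R}{N}+5408\,\ell\epsilon\kappa N+\frac N4 .
$$

Since $\ln(1+x)\le\sqrt x$, we have $\ell\epsilon\le\sqrt{\epsilon/2}$, so the third term is at most $N/4$. The first term is also at most $N/4$. Therefore $N^2\le192\ell R$, which proves (a).

**Part (b).** With an exact start, no step is taken at $\lambda_0=0$. For $\lambda>0$, consider

$$
\frac{f(w,\lambda)}{\lambda}=f_1(w)+\frac{1-\lambda}{\lambda}f_0(w).
$$

It starts at $f_1(w_{\rm in})\le RB$, and neither a step nor an increment of $\lambda$ increases it. Thus $D(w_i)\le f_1(w_i)\le RB$, and (7) gives $N\le R+1$. Combining this with (a) proves (b).

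**Part (c).** After normalization, $|D|\le2\delta\le RB$. Since $\min_jf_j(w_i)\le f(w_i,\lambda_i)\le2RB$, we may take $M=3RB$. Lemma 3.8 with $\epsilon=1$ and $h=1/(2\sqrt R)$ gives $N=O(\sqrt R)$. ∎

## G Proof of Theorem 3.10

### G.1 Construction

Fix an integer $b\ge e^{12}$ and real numbers $m\ge3$ and $6\le J\le\frac12\ln b$. Put

$$
B=b,\qquad A=m^2b,\qquad S=e^J\sqrt A,\qquad T=\lfloor mbJ/2\rfloor\ge9b.
$$

The variable is $w=(s,z_1,\dots,z_T)$, with $s\in\mathbb R$ and $z_i\in\mathbb R^{10T^2}$. The starting point is $0$. Draw $v_1,\dots,v_T$ independently and uniformly from the standard basis of $\mathbb R^{10T^2}$. As $s$ grows, it activates links of a chain, and link $i$ is satisfied by moving $z_i$ to the hidden vector $v_i$.

**The scalar potential.** Let $u(0)=0$, and let $u'$ be the continuous function that

- equals $-A/s$ on $[\sqrt A,S]$;
- equals $s$ outside $(-3\sqrt A,2S)$;
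- is affine on the two remaining intervals.

Its slopes on those two intervals are $1/2$ and $2+A/S^2$. Put $q_\lambda(s)=(1-\lambda)s^2/2+\lambda u(s)$, with minimizer $s_\lambda$ and minimum $q_\lambda^*$. Since $A/S^2\ge1/b$, we have $1/b\le q_\lambda''\le3$.

We claim that, if $s\ge\sqrt A$ and $q_\lambda(s)-q_\lambda^*\le b$, then

$$
s_\lambda\le2s,\qquad q_\lambda(s)-q_\lambda^*\le\frac{2s^2}{A}\,q_\lambda'(s)^2. \tag{10}
$$

Indeed, $q_\lambda''\ge A/(4s^2)$ on $(-\infty,2s]$. If $s_\lambda>2s$, then $q_\lambda(s)\ge q_\lambda(2s)+A/8>q_\lambda^*+b$, a contradiction. The second inequality now follows from strong convexity on $(-\infty,2s]$.

**The chain.** Fix nonincreasing $C^2$ functions $\Psi,\Phi:[0,\infty)\to[0,1]$ such that

- $\Psi=1$ on $[0,1/8]$ and $\Psi=0$ on $[1/4,\infty)$;
- $\Phi(x)=1-x/10$ on $[0,9]$ and $\Phi=0$ on $[11,\infty)$.

With $d_0=0$ and $d_i=\|z_i-v_i\|^2$, define

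$$
e_i(z)=1-\Psi(d_{i-1})\Phi(d_i),\qquad
a_i(s)=a\left(m\ln\frac{s}{\sqrt A}-m-\frac ib\right),\qquad
E=\sum_{i=1}^Ta_ie_i,
$$

where $a_i(s)=0$ for $s\le0$. All $a_i$ vanish for $s\le e\sqrt A$. The indices with $a_i=1$ form an initial segment, and at most $b$ indices have $0<a_i<1$.

**The losses.** Define $\psi$ by $\psi(0)=0$ and $\psi'(x)=\min\{1,(x/b-2)_+\}$. Put $P(z)=\frac12\sum_i(\|z_i\|-1)_+^2$ and

$$
f_0=\tfrac12s^2+P(z),\qquad f_1=u(s)+P(z)+\psi(E).
$$

The source is convex, does not depend on the $v_i$, and is minimized at $0$. Since $P=E=0$ at $z=v$,

$$
\phi(w,\lambda)=\big(q_\lambda(s)-q_\lambda^*\big)+P(z)+\lambda\psi(E). \tag{11}
$$

Integrating $u'$ and using $0\le\psi(E)\le T$ gives

$$
\phi(0,1)\le A(J+2)\le2m^2Jb,\qquad \sup|D|=O(e^{2J}m^2b). \tag{12}
$$

### G.2 Smoothness

Each $e_i$ depends on at most two adjacent blocks, and its value, gradient and Hessian are $O(1)$. Hence $\|\nabla_z^2E\|=O(1)$.

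Next, $|a_i'|\le2m/s\le2/\sqrt b$ and $|a_i''|\le8/b$ wherever these derivatives are nonzero. This happens for at most $b$ indices. Therefore $\partial_s^2E$ and $\partial_s\nabla_zE$ have norm $O(1)$, and

$$
|\partial_sE|\le2mb/s\qquad(s>0). \tag{13}
$$

Thus $E$ is nonnegative and $O(1)$-smooth, so $\|\nabla E\|^2=O(E)$. Since $\psi''\le1/b$ and $\psi''$ vanishes beyond $3b$,

$$
\|\nabla^2\psi(E)\|\le\|\nabla^2E\|+\psi''(E)\|\nabla E\|^2=O(1).
$$

The function $P$ is half the squared distance to a convex set, so it is $1$-smooth. Both losses are therefore $O(1)$-smooth.

### G.3 The Local PL Condition

Suppose $\phi(w,\lambda)\le b$, and let $\Gamma=\|\nabla f(w,\lambda)\|$. We show that $\phi=O(b\Gamma^2)$. We may assume $\Gamma<1$.

If $E\le2b$, then $\psi(E)=\psi'(E)=0$. The claim follows from $q_\lambda''\ge1/b$ and $\|\nabla P\|^2=2P$.

Now let $E>2b$, so that $s\ge e\sqrt A$. For $\lambda\le1/2$, we would have $q_\lambda'(\sqrt A)\ge0$ and $q_\lambda''\ge1/2$, giving $q_\lambda(s)-q_\lambda^*\ge A/4>b$. Hence $\lambda>1/2$.

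Since $\Psi$ and $\Phi$ are nonnegative and nonincreasing, $\nabla_{z_i}E=c_i(z_i-v_i)$ with $c_i\ge0$. Moreover, $c_i\ge1/5$ whenever $a_i=1$, $d_{i-1}\le1/8$ and $d_i\le9$. For $\|z_i\|\ge1$ we have $\langle z_i-v_i,z_i\rangle\ge0$. Thus $\langle\nabla_zE,\nabla P\rangle\ge0$, and

$$
\Gamma^2\ge2P+\lambda^2\psi'(E)^2\|\nabla_zE\|^2. \tag{14}
$$

In particular $P\le1/2$, so $\|z_i\|\le2$ and $d_i\le9$ for every $i$.

Let $\mathcal I=\{i:a_i=1\}$. Since $E>2b$, we have $\sum_{i\in\mathcal I}e_i>b$. There are two cases.

- If some $i\in\mathcal I$ has $d_i>1/8$, the first such index satisfies $\|\nabla_{z_i}E\|^2\ge d_i/25\ge1/200$.
- Otherwise $e_i=d_i/10$ on $\mathcal I$, and $\|\nabla_zE\|^2\ge\sum_{i\in\mathcal I}d_i/25\ge2b/5$.

In both cases, (14) gives $\psi'(E)\le30\Gamma$.

We now bound the three terms of (11). First, $P\le\Gamma^2/2$ by (14).

Second, $\lambda\psi(E)\le b\psi'(E)^2\le900b\Gamma^2$. For $E\le3b$, this follows from $\psi=\frac b2(\psi')^2$. For $E>3b$, it follows from $\psi'=1$ and $\phi\le b$.

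Third, (13) gives $|q_\lambda'(s)|\le\Gamma(1+60mb/s)$. If $60mb/s\le1$, then $q_\lambda''\ge1/b$ implies $q_\lambda(s)-q_\lambda^*\le2b\Gamma^2$. Otherwise, (10) implies

$$
q_\lambda(s)-q_\lambda^*\le\frac{2s^2}{m^2b}\left(\frac{120mb\Gamma}{s}\right)^2=O(b\Gamma^2).
$$

Assumption 3.2 therefore holds with $\mu=\Omega(1/b)$. Together with Section G.2, this bounds the condition number by $C_1b$ for an absolute constant $C_1$.

### G.4 Each Query Reveals at Most One Link

Count the output as a final query, and suppose that there are at most $T/2$ queries in total. Let $f_1^{(k)}$ be obtained from $f_1$ by replacing $e_i$ with $1$ for all $i>k$. It depends only on $v_1,\dots,v_k$.

Consider an auxiliary run in which query $k$ is answered using $f_1^{(k)}$. In that run, query $k$ is independent of $v_k,\dots,v_T$. A ball of radius $1/2$ contains at most one basis vector. Hence, for each $j\ge k$, the probability that $d_j\le1/4$ at query $k$ is at most $1/(10T^2)$.

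With probability at least $9/10$, this happens for no pair $j\ge k$. On that event, $f_1=f_1^{(k)}$ near query $k$, for every $k$. By induction, the true and auxiliary runs coincide. In particular, the output has $e_i=1$ for at least $T/2\ge4b$ indices.

Suppose that this output satisfies $\phi(w,1)\le b$. The function $u$ decreases on $(-\infty,S]$, so (10) applies at $\lambda=1$ to the point $\max\{s,\sqrt A\}$. Since $s_1>S$, it gives $s\ge S/2$. For every $i\le T$, we then have

$$
m\ln\frac{s}{\sqrt A}-m-\frac ib\ge m\left(\frac J2-\ln2-1\right)\ge1.
$$

Thus every $a_i$ equals $1$. It follows that $E\ge4b$ and $\psi(E)\ge3b/2$, contradicting (11).

The algorithm therefore fails with probability at least $9/10$ over the $v_i$ and its own randomness. By averaging, it does so for some fixed choice of the $v_i$.

### G.5 Choice of Parameters

Take $b=\lfloor\kappa/C_1\rfloor$ and

$$
J=\min\{R/18,\tfrac12\ln b\},\qquad m=\sqrt{R/(2J)}.
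$$

These values are admissible for $\kappa,R\ge c_0$. By (12), the start is exact, and

$$
T=\Omega\big(b\sqrt{RJ}\big)=\Omega\Big(\kappa\sqrt{R\min\{R,\ln\kappa\}}\Big).
$$

For the last claim of the theorem, take instead $J=6$ and $m=c_2\sqrt R$, with a sufficiently small absolute constant $c_2$. Then (12) gives an exact start and $\sup|D|\le RB/2$, while $T=\Omega(\kappa\sqrt R)$. In both cases the dimension is $1+10T^3$. ∎
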